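\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\left\langle #1\right\rangle_T}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Sample-Path Analysis of Cross-Layer Scheduling\\
in Cooperative Multi-Hop Cognitive Radio Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of
Xue and Ekici on cooperative multi-hop cognitive radio networks with
backlogged sources. The theorem bounds the backlog and the utility of
their inelastic algorithm when the primary buffers are large enough.
We obtain both bounds by estimating one quantity, the priced net
outflow of the queues, from above and from below. No stationary
randomized policy and no conditional drift is needed. The result holds
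on every sample path and at every finite horizon, with better
constants. The same argument covers their elastic algorithm. Two
corrections to the original statements are necessary, as we show by
counterexamples: the lower limit in the utility bound must be taken
outside the sum over users, and the elastic constant needs a term for
the admission batch size.
\end{abstract}

\section{Introduction}
In a cooperative Cognitive Radio Network (CRN), secondary users (SUs)
earn access to the spectrum by relaying the packets of a primary user
(PU). Xue and Ekici \cite{XE} designed two scheduling algorithms for
multi-hop networks of this kind. Their main result
\cite[Theorem~1]{XE} concerns the \emph{inelastic} algorithm, which
uses finite PU buffers, meets a minimum PU utility, and nearly
maximizes the SU utility. A companion result \cite[Theorem~2]{XE}
concerns the \emph{elastic} algorithm, which nearly maximizes the PU
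throughput.

Both algorithms descend from back-pressure scheduling \cite{TE}, and
their analysis follows the drift-plus-penalty method \cite{GNT}. To
handle finite buffers, the Lyapunov function includes the product of
one backlog with the squares of others. This device goes back to
\cite{GLS,LMS} and was combined with virtual queues in \cite{XE0}. The
proof in \cite{XE} expands the conditional drift of this function and
substitutes two stationary randomized policies into different parts of
the expansion. The existence of those policies is a separate lemma,
whose proof is omitted there. For quadratic Lyapunov functions,
sample-path arguments appear in \cite{N1}, and a streamlined comparison
with randomized policies appears in \cite{N2}. In \cite{HN} that
comparison is replaced by a bound on the dual function, which is in
turn obtained through Carath\'eodory's theorem. We know of no later
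simplification of the proof in \cite{XE} itself.

In this paper, we take the sample-path and dual viewpoints of
\cite{N1,HN} and reduce the proof to two lemmas of a few lines each. We
give every queue a price. The three rules that move PU traffic then all
maximize a rate times a price difference, and these differences
telescope. The only property of the capacity region that we need is one
linear inequality, which follows directly from its definition.

The contributions are as follows. (1) We prove the backlog bound of
\cite[Theorem~1]{XE} and its utility bound, the latter at every finite
horizon, under a weaker condition on the buffer size. No outside result
is used. (2) The same two lemmas give \cite[Theorem~2]{XE}, with a
corrected constant. (3) We show that the two places where our
statements do not imply the printed ones are errors in \cite{XE}. In
particular, the printed utility bound takes a separate lower limit for
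each user. It follows from ours whenever the average rates converge,
and it is false in general.

Section 2 fixes the model. Sections 3 and 4 treat the inelastic and the
elastic algorithm. Section 5 contains the counterexamples, which the
proofs do not use. Section 6 concludes.

\section{Network Model}
We use the model of \cite{XE} with backlogged sources. Time is slotted
and all queues start empty. We usually omit the slot index $t$. For a
sequence $X$ we write $X'(t)=X(t+1)$ and
$\av{X}=\frac1T\sum_{t=0}^{T-1}X(t)$. Also, $[x]^+=\max\{x,0\}$.

\subsection{Network Elements and Constraints}
PU packets travel from a source $s_P$ to a destination $d_P$ through a
set $\mathcal S$ of $N$ SUs, over a set $\mathcal L$ of directed links,
none of which enters $s_P$. Each $l\in\mathcal S$ also has a one-hop
link for its own data, which wait in a queue $Q_l$. A schedule assigns
rates $\mu_{mn}\in\{0,1\}$ to the links of $\mathcal L$ and
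$s_l\in\{0,1\}$ to the SU links. It is \emph{feasible} if no two active
links interfere, and links with a common node always interfere.
Switching off links therefore preserves feasibility. PU data are
counted in whole packets, and at most $\mu_M$ packets are admitted per
slot, where $\mu_M$ is a positive integer.

A queue $X$ is \emph{stable} if $\limsup_T\E\av{X}<\infty$. The
\emph{capacity region} is the closure of the set of long-run mean
admitted rate vectors for which some scheduler keeps all PU and SU
queues stable.

\subsection{Queueing Structure for the Inelastic PU Model}
The source admits $\mu_{ps_P}\le\mu_M$ packets in a slot, and SU $l$
admits an amount $A_l\in[0,A_M]$. Let $\mu_n^{\rm out}$ and
$\mu_n^{\rm in}$ be the total scheduled PU rates out of and into node
$n$, with $\mu_{s_P}^{\rm in}=\mu_{ps_P}$. The PU backlogs $U_n$ and
the SU backlogs satisfy $U_{d_P}=0$ and
\[
U_n'\le[U_n-\mu_n^{\rm out}]^++\mu_n^{\rm in},\qquad
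Q_l'=[Q_l-s_l]^++A_l .
\]
The PU utility $f$ and the SU utilities $g_l$ are concave, strictly
increasing, continuously differentiable and zero at zero. The PU
requires utility $a_P$, that is, rate $\lambda=f^{-1}(a_P)$.

Let $\Lambda_I$ be the capacity region. Fix $\epsilon>0$ for which
there are $r_l\ge0$ with
\begin{equation}\label{eq:slack}
(\lambda+\epsilon,(r_l+\epsilon)_{l\in\mathcal S})\in\Lambda_I ,
\end{equation}
and choose such $(r_l)$ maximizing $\sum_l g_l(r_l)$. These are the
rates $r^*_{l,\epsilon}$ of \cite{XE}. Since $\Lambda_I$ consists of
admitted rates, $\lambda+\epsilon\le\mu_M$ and $r_l\le A_M$. Put
\[
G^*=\sum_l g_l(r_l),\qquad G(t)=\sum_l g_l(A_l(t)).
\]

\subsection{Routing and Queueing Structure for the Elastic PU Model}
Here there are $K$ fixed loop-free routes, and every SU lies on at
least one. Route $k$ has a set $\mathcal S_k$ of $H_k$ relays and its
own queues $U_0^k,\dots,U_{H_k}^k$, with $U^k_{H_k+1}=0$ at $d_P$. An
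active link serves one route, and $\mu^k_{m,m+1}\in\{0,1\}$ is the rate
of hop $m$ of route $k$. The source admits $y_k=\mu^k_{-1,0}$ packets
to route $k$, where $\sum_k y_k\le\mu_M$. As a reward, each relay of
that route admits $\rho_ky_k$ packets of its own, where $\rho_k>0$.
Thus
\[
(U_m^k)'\le[U_m^k-\mu^k_{m,m+1}]^++\mu^k_{m-1,m},\qquad
Q_l'=[Q_l-s_l]^++\sum_{k:\,l\in\mathcal S_k}\rho_ky_k .
\]
Given $\epsilon>0$, let $\lambda_k\ge0$ maximize $\sum_k\lambda_k$
subject to the route rates $\lambda_k+\epsilon$, together with the SU
rates they induce, lying in the capacity region $\Lambda_E$. We assume
that such rates exist.

\section{The Inelastic Algorithm}
We recall the virtual queues and the algorithm of \cite{XE}, state the
theorem, and prove it in Subsection 3.3.

\subsection{Virtual Queues}
A virtual rate $R\in[0,\mu_M]$ connects two virtual queues:
\[
Z'=[Z-R]^++\lambda,\qquad U_p'=[U_p-\mu_{ps_P}]^++R .
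\]
They form a tandem in front of the source, fed at rate $\lambda$. Their
stability is what enforces the PU requirement.

\subsection{The Algorithm and Its Performance}
The parameters are $V_1>0$ and a buffer size $q_M\ge\mu_M$. Put
\[
c=\frac{q_M-\mu_M}{q_M},\qquad w_n=\frac{U_pU_n}{q_M}.
\]
In each slot the algorithm applies four rules.

\medskip\noindent
\textbf{1) SU Congestion Controller}: $A_l\in[0,A_M]$ maximizes
$V_1g_l(A_l)-A_lQ_l$.

\smallskip\noindent
\textbf{2) $R(t)$ Regulator}: $R\in[0,\mu_M]$ maximizes $R(Z-cU_p)$.

\smallskip\noindent
\textbf{3) PU Congestion Controller}: $\mu_{ps_P}=\mu_M$ if
$U_{s_P}<q_M-\mu_M$, and $\mu_{ps_P}=0$ otherwise. Since
$cU_p-w_{s_P}=U_p(q_M-\mu_M-U_{s_P})/q_M$, this choice maximizes
$\mu_{ps_P}(cU_p-w_{s_P})$ over $[0,\mu_M]$.

\smallskip\noindent
\textbf{4) Link Rate Scheduler}: a feasible schedule maximizes
\[
W=\sum_{(m,n)\in\mathcal L}\mu_{mn}(w_m-w_n)+\sum_l s_lQ_l ,
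\]
with $(m,n)$ left idle whenever $U_m\le U_n$.

\medskip\noindent
Remaining ties may be broken in any way, also at random. The following
buffer bound is from \cite{XE}; we include its proof.

\begin{proposition}\label{prop:buffer}
$U_n(t)\le q_M$ for all nodes $n$ and all $t$.
\end{proposition}
\begin{proof}
Use induction on $t$. The source gains at most $\mu_M$ packets, and
only when $U_{s_P}<q_M-\mu_M$. A relay $n$ gains at most one packet,
and only from a node $m$ with $U_n+1\le U_m\le q_M$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $q_M>\mu_M+\frac{\mu_M^2+N}{2\epsilon}$, and put
\[
\kappa=\frac{\mu_M^2+N}{2q_M},\qquad
\delta=\frac{c\epsilon-\kappa}{2}>0,\qquad
B=\frac{(1+c)\mu_M^2+N(1+A_M^2)+(N+1)\mu_Mq_M}{2}.
\]
On every sample path of the inelastic algorithm and for every $T\ge1$,
\begin{equation}\label{eq:main}
\delta\av{\textstyle\sum_lQ_l+U_p+Z}\le B+V_1\bigl(\av{G}-G^*\bigr).
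\end{equation}
Consequently, with $g_M=\limsup_T\E\av{G}-G^*$,
\begin{gather}
\limsup_{T\to\infty}\E\av{\textstyle\sum_lQ_l+U_p+Z}
\le\frac{B+V_1g_M}{\delta},\label{eq:backlog}\\
\sum_lg_l\bigl(\E\av{A_l}\bigr)\ge G^*-\frac{B}{V_1}
\qquad\text{for every }T\ge1.\label{eq:utility}
\end{gather}
\end{theorem}

\emph{Remark 1 (The Original Constants)}: Theorem 1 of \cite{XE}
assumes $q_M>\mu_M+(\mu_M^2+N+1)/\epsilon$, which implies our
hypothesis. In place of $B$ and $\delta$ it has
\[
B_1=B+\frac{c\mu_M^2+(f^{-1}(\mu_M))^2}{2}\ge B,\qquad
0<\delta_1<\frac{c\epsilon}{2}-\frac{\mu_M^2+N+1}{2q_M}<\delta .
\]
Hence \eqref{eq:backlog} and \eqref{eq:utility} also hold with $B_1$
and $\delta_1$.

\smallskip
\emph{Remark 2 (The Lower Limit)}: The utility bound is printed in
\cite{XE} as
\begin{equation}\label{eq:printed}
\sum_lg_l(a_l)\ge G^*-\frac{B_1}{V_1},\qquad
a_l=\liminf_{T\to\infty}\E\av{A_l}.
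\end{equation}
If the averages $\E\av{A_l}$ converge, this follows from
\eqref{eq:utility}. In general, \eqref{eq:utility} gives the same bound
for $\liminf_T\sum_lg_l(\E\av{A_l})$, and this is also what the
argument in \cite{XE} yields. Subsection 5.1 shows that
\eqref{eq:printed} itself can fail, however ties are broken.

\subsection{Proof of Theorem 1}
We state the two lemmas so that they apply to both models. Index the PU
and SU queues by $i$. An active link moves at most one unit of data
from a queue $i$ to a queue $j$, or out of the network. Given prices
$\pi_i\ge0$, with price zero outside the network, let $W(\pi)$ be the
maximum over feasible schedules of the sum of $\pi_i-\pi_j$ over the
active links.

\begin{lemma}\label{lem:cap}
If a vector in the capacity region admits data to each queue $i$ at
rate $\alpha_i$, then $\sum_i\alpha_i\pi_i\le W(\pi)$ for all
$\pi\ge0$.
\end{lemma}
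\begin{proof}
Fix $\pi$. By continuity we may assume that some scheduler stabilizes
$\alpha$. Let $X_i$ be its backlogs and $Y=\sum_i\pi_iX_i$. The
transmissions of one slot lower $Y$ by at most the sum of
$[\pi_i-\pi_j]^+$ over the active links. This is at most $W(\pi)$,
because links with $\pi_i<\pi_j$ can be switched off. Hence
$\liminf_t\E Y(t)/t\ge\sum_i\alpha_i\pi_i-W(\pi)$. If the right side
were positive, $\E Y(t)$ would grow linearly, contrary to stability.
\end{proof}

\begin{lemma}\label{lem:queue}
Let $X,a,b,M,\omega$ be nonnegative sequences with $X(0)=0$,
$X'\le[X-b]^++a$ and $a,b\le M$. Then
\[
2\av{\omega X(b-a)}\le\av{\omega M^2+(\omega'-\omega)X'^2}.
\]
\end{lemma}
\begin{proof}
We have $X'^2\le X^2-2X(b-a)+M^2$. For $X\ge b$, this follows by
squaring $X'\le X-(b-a)$. For $X<b$, we have $X'\le a$, while the right
side is at least $X^2-2X(M-a)+M^2\ge M^2-(M-a)^2\ge a^2$. Multiplying
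by $\omega$ gives
\[
2\omega X(b-a)\le\omega M^2+(\omega'-\omega)X'^2
+(\omega X^2-\omega'X'^2).
\]
The last bracket sums over $t<T$ to $-\omega(T)X(T)^2\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Give the queues $Z,U_p,U_n,Q_l$ the prices $Z,cU_p,w_n,Q_l$, and
consider the priced net outflow
\[
D=Z(R-\lambda)+cU_p(\mu_{ps_P}-R)
+\sum_{n\ne d_P}w_n(\mu_n^{\rm out}-\mu_n^{\rm in})
+\sum_lQ_l(s_l-A_l).
\]

\emph{Upper bound, queue by queue.} Apply Lemma \ref{lem:queue} to each
term. For $Z$, $U_p$ and $Q_l$ the weight $\omega$ is constant, and the
averages are at most $\mu_M^2/2$, $c\mu_M^2/2$ and $(1+A_M^2)/2$. For
the $N+1$ queues $U_n$ we have $\omega=U_p/q_M$, so
$\omega'-\omega\le\mu_M/q_M$. Moreover $U_n'\le q_M$ by Proposition
\ref{prop:buffer}, and we can take $M=\mu_M$ at the source and $M=1$ at
the relays. Adding up,
\begin{equation}\label{eq:upper}
\av{D}\le B+\kappa\av{U_p}.
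\end{equation}

\emph{Lower bound, rule by rule.} Collecting the coefficient of each
rate, we see that $D+\lambda Z$ is the sum of the left sides of
\begin{align*}
-\textstyle\sum_lA_lQ_l&\ge-\textstyle\sum_lr_lQ_l+V_1(G^*-G),\\
R(Z-cU_p)&\ge(\lambda+\delta)(Z-cU_p),\\
\mu_{ps_P}(cU_p-w_{s_P})&\ge(\lambda+\epsilon)(cU_p-w_{s_P}),\\
W&\ge(\lambda+\epsilon)w_{s_P}+\textstyle\sum_l(r_l+\epsilon)Q_l .
\end{align*}
The first three inequalities hold by rules 1--3, since $r_l\le A_M$ and
$\lambda+\delta\le\lambda+\epsilon\le\mu_M$. The fourth holds by rule 4
and Lemma \ref{lem:cap}, applied to \eqref{eq:slack} at the current
prices. Their sum is
\begin{equation}\label{eq:lower}
D\ge\delta Z+c(\epsilon-\delta)U_p+\epsilon\sum_lQ_l+V_1(G^*-G).
\end{equation}

Average \eqref{eq:lower} and compare with \eqref{eq:upper}. Since
$\epsilon\ge\delta$ and
$c(\epsilon-\delta)-\kappa=(2-c)\delta\ge\delta$, we obtain
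\eqref{eq:main}. Taking expectations and upper limits gives
\eqref{eq:backlog}. The left side of \eqref{eq:main} is nonnegative, so
$\av{G}\ge G^*-B/V_1$, and Jensen's inequality gives
\eqref{eq:utility}.
\end{proof}

\emph{Remark 3 (Relation to Earlier Arguments)}: Lemma \ref{lem:cap} is
the easy half of the capacity characterization of \cite{TE}, written in
dual form. It takes the place of the existence lemma of \cite{XE} and
of both comparison policies. Lemma \ref{lem:queue} is a one-queue form
of the product device of \cite{GLS,LMS}: the terms $\omega X^2/2$ add
up to the Lyapunov function of \cite{XE}, whose joint drift we never
have to expand.

\section{The Elastic Algorithm}
The same two lemmas handle the elastic algorithm, with each price equal
to the backlog.

\subsection{The Algorithm and Its Performance}
Let $V_2>0$ and $C_k=U_0^k+\rho_k\sum_{l\in\mathcal S_k}Q_l$.

\medskip\noindent
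\textbf{1) PU Congestion Controller}: if $\min_kC_k\le V_2$, admit
$\mu_M$ packets to a route attaining the minimum; otherwise admit none.
This maximizes $\sum_ky_k(V_2-C_k)$ over $y_k\ge0$ with
$\sum_ky_k\le\mu_M$.

\smallskip\noindent
\textbf{2) Hop/Link Scheduler}: a feasible schedule maximizes
$W=\sum_{k}\sum_{m=0}^{H_k}\mu^k_{m,m+1}(U^k_m-U^k_{m+1})+\sum_ls_lQ_l$,
with a hop left idle whenever $U^k_m\le U^k_{m+1}$.

\begin{theorem}\label{thm:elastic}
Put $\delta_2=\epsilon\min_k\rho_k$ and
$B_E=\frac12(N+1+\mu_M^2+N\mu_M^2\max_k\rho_k^2)$. On every sample path
of the elastic algorithm and for every $T\ge1$,
\begin{equation}\label{eq:elastic}
\delta_2\av{\textstyle\sum_lQ_l}
\le B_E+V_2\av{\textstyle\sum_k(y_k-\lambda_k)}.
\end{equation}
Consequently, with $B_R=\limsup_T\E\av{\sum_k(y_k-\lambda_k)}$,
\[
\limsup_{T\to\infty}\E\av{\textstyle\sum_lQ_l}
\le\frac{B_E+V_2B_R}{\delta_2},\qquad
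\liminf_{T\to\infty}\E\av{\textstyle\sum_ky_k}
\ge\sum_k\lambda_k-\frac{B_E}{V_2}.
\]
\end{theorem}

\emph{Remark 4 (The Original Constant)}: Theorem 2 of \cite{XE} states
the last two bounds with
$B_2=\frac12(K(N+2)+N+N\mu_M^2\max_k\rho_k^2)$. We have $B_E\le B_2$
whenever $\mu_M^2<K(N+2)$, and $B_E\le B_2+\mu_M^2/2$ always. The
constant $B_2$ does not account for the squared PU admissions when
$\mu_M$ is large, and Subsection 5.2 shows that it is then too small in
general.

\subsection{Proof of Theorem 2}
Let $D$ be the sum of $X(b-a)$ over all queues $X$, where $b$ and $a$
are the scheduled service and arrivals of $X$. Each of the $N+1$ nodes
that hold queues lies on at most one active link, so the sum of
$a^2+b^2$ over all queues is at most $2B_E$. Lemma \ref{lem:queue},
with $\omega=1$ and $M=\max\{a,b\}$, gives $\av{D}\le B_E$. On the
other hand, Lemma \ref{lem:cap} and then the congestion controller give
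\[
D=W-\sum_ky_kC_k\ge\sum_k(\lambda_k+\epsilon-y_k)C_k
\ge\epsilon\sum_kC_k+V_2\sum_k(\lambda_k-y_k).
\]
Every SU lies on a route, so $\epsilon\sum_kC_k\ge\delta_2\sum_lQ_l$.
This proves \eqref{eq:elastic}, and the two consequences follow by
taking expectations and limits. \qed

\section{Why the Two Corrections Are Needed}

\subsection{Separate Lower Limits in the Inelastic Theorem}
We construct two SUs whose shares of one channel oscillate forever. Let
$\mathcal S=\{1,2,3\}$ and $\mathcal L=\{(s_P,3),(3,d_P)\}$. The three
links at node 3 interfere with one another, the SU links of 1 and 2
interfere with each other, and there is no other interference. The
scheduler therefore always serves the longer of $Q_1$ and $Q_2$. Take
$\mu_M=1$, $A_M=5$, $f(x)=x$, $a_P=1/4$, $\epsilon=0.01$, and any fixed
$q_M$ allowed in \cite{XE}. Let $V=V_1$ be a large integer congruent to
$5$ modulo $9$.

Let $e_0,e_1,\dots$ be alternately $1$ and $2$ on consecutive blocks of
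lengths $1!,2!,3!,\dots$, and put
\[
\sigma_j=\sum_{i\ge0}\frac{(-1)^ie_{j+i}}{4^{i+1}},\qquad
\xi_j=\sigma_j+\frac{\sigma_0}{4},\qquad \gamma=4+\xi_0 .
\]
The series alternates with decreasing terms, so $0<\sigma_j<1/2$ and
$0<\xi_j<5/8$. From $4\sigma_j+\sigma_{j+1}=e_j$ we get
$\gamma-4\xi_j=4-e_j+\xi_{j+1}$. On $[0,5]$ define
\[
g_1(x)=x+\frac{2\gamma x-x^2}{10V},\qquad
g_2(x)=x+\frac{x}{2V},\qquad g_3(x)=\frac{x}{1000},
\]
and continue each function along its tangent beyond $5$. Write
$h_l=Q_l-V$. By rule 1, $A_1$ is the point of $[0,5]$ nearest to
$\gamma-5h_1$. The number $h_2$ is always an integer, with $A_2=5$ if
$h_2\le0$ and $A_2=0$ otherwise.

Whichever way ties are broken, $(Q_1,Q_2)$ passes through
$(5,5),(14,14),\dots,(V,V)$. One slot later, $(h_1,h_2)$ is
$(\gamma-1,5)$ or $(\gamma,4)$. Neither SU admits data while
$h_1,h_2\ge1$, so the pair drains to $(1+\xi_0,1)$. From
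$(1+\xi_j,1)$, the next three slots give
\[
(1+\xi_j,1)\to(\xi_j,1)\to(4-e_j+\xi_{j+1},0)\to(3-e_j+\xi_{j+1},5),
\]
and the pair then drains to $(1+\xi_{j+1},1)$. In this cycle SU 1 is
served $4-e_j$ times and SU 2 five times. Their shares are $(3/8,5/8)$
if $e_j=1$ and $(2/7,5/7)$ if $e_j=2$.

Both queues are bounded, so average admissions and average services
differ by $o(1)$. The total length of the earlier blocks is negligible
compared with the length of the latest one. Hence $a_1=2/7$ and
$a_2=5/8$, and
\[
\sum_lg_l(a_l)\le\frac{51}{56}+0.005+O(1/V)<0.92+O(1/V).
\]
However, $(r_l)=(0.49,0.49,0)$ satisfies \eqref{eq:slack}, so
$G^*\ge0.98$. Since $B_1$ does not depend on $V$, inequality
\eqref{eq:printed} fails for large $V$.

\subsection{The Constant in the Elastic Theorem}
Take the single route $(s_P,1,2,d_P)$, with PU backlogs $U_0,U_1,U_2$,
and let links interfere only when they share a node. Let
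$\rho_1=1/\mu_M$, $\epsilon=0.01$ and $V_2=100$, and let
$\mu_M\to\infty$. Then $B_2=4$. Time-sharing among the two outer hops,
the middle hop, and the two SU links gives
$\lambda_1\ge1/(2+\rho_1)-\epsilon$. The printed bound thus promises a
throughput of at least $0.45-o(1)$.

We always have $U_{m+1}\le U_m+1$, because $U_{m+1}-U_m$ rises only
when it is negative, and then by at most $2$. A batch is admitted only
when $U_0\le100$, hence when the network holds $O(1)$ PU packets. The
hop $(1,2)$ interferes with every other link, so it is used only if
$U_1-U_2\ge U_0-U_1$, which forces $2U_1\ge U_0$. But $j$ slots after an
admission, $U_0\ge\mu_M-j$ and $U_1\le j+O(1)$. So this hop is idle for
the first $\mu_M/3-O(1)$ slots, during which $(2,d_P)$ carries $O(1)$
packets. Before the next admission, each of these two hops must still
carry $\mu_M-O(1)$ packets, in different slots. Admissions are
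therefore at least $7\mu_M/3-O(1)$ slots apart. The throughput is at
most $3/7+o(1)$, and $3/7<0.45$.

\section{Conclusions and Future Work}
For backlogged sources, the guarantees of both algorithms of \cite{XE},
corrected as above, follow from one inequality for the capacity region
and one for a single queue. We have not treated the variants with
random transport-layer arrivals in \cite[Section~5]{XE}. It would also
be useful to find conditions under which the individual SU rates
converge, so that \eqref{eq:printed} holds as printed.

\begin{thebibliography}{9}
\bibitem{XE} D.~Xue and E.~Ekici. Cross-layer scheduling for
cooperative multi-hop cognitive radio networks. arXiv:1106.0735, 2011.

\bibitem{TE} L.~Tassiulas and A.~Ephremides. Stability properties of
constrained queueing systems and scheduling policies for maximum
throughput in multihop radio networks. \emph{IEEE Trans. Automatic
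Control}, 37(12), 1992.

\bibitem{GNT} L.~Georgiadis, M.~J. Neely, and L.~Tassiulas. Resource
allocation and cross-layer control in wireless networks.
\emph{Foundations and Trends in Networking}, 1(1):1--144, 2006.

\bibitem{GLS} P.~Giaccone, E.~Leonardi, and D.~Shah. Throughput region
of finite-buffered networks. \emph{IEEE Trans. Parallel and Distributed
Systems}, 2007.

\bibitem{LMS} L.~B. Le, E.~Modiano, and N.~B. Shroff. Optimal control
of wireless networks with finite buffers. In \emph{Proc. IEEE INFOCOM},
2010.

\bibitem{XE0} D.~Xue and E.~Ekici. Delay-guaranteed cross-layer
scheduling in multi-hop wireless networks. arXiv:1009.4954, 2010.

\bibitem{N1} M.~J. Neely. Universal scheduling for networks with
arbitrary traffic, channels, and mobility. arXiv:1001.0960, 2010.

\bibitem{N2} M.~J. Neely. A simple convergence time analysis of
drift-plus-penalty for stochastic optimization and convex programs.
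arXiv:1412.0791, 2014.

\bibitem{HN} L.~Huang and M.~J. Neely. Max-Weight achieves the exact
$[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics.
arXiv:1008.0200, 2010.
\end{thebibliography}

\end{document}
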